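# Recovering Dense Linear Causal Models with Latent Variables from the Covariance Matrix: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully observed linear causal model with equal error variances is determined by its covariance matrix. With latent variables this fails badly, since one latent variable suffices to fit any covariance matrix in any causal order. Cai, Li, Sun and Li proposed to search for a sparse fit, and left open when the search returns the true directed acyclic graph (DAG). In this paper, we determine when the sparsest fit is correct for dense Erdős–Rényi DAGs with generic weights. Let $\rho$ be the edge density, and let a fraction $\alpha<1$ of the $p$ nodes be hidden at random, away from the first and last $o(p)$ positions. If $\rho<(1-\alpha)^2$, then with high probability the true model is the unique sparsest one among all equal-variance models, with any number of latent variables. The observed covariance thus determines the number of latent variables, every edge and its direction, and every weight up to the signs of the latent variables. If $\rho>(1-\alpha)^2$, then every ordering of the observed variables admits a sparser model. No pure children, bounded degrees or non-Gaussian noise are needed.

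## 1 Introduction

In most systems studied in biology, medicine and economics, only some of the relevant variables are measured. The others may be common causes or mediators, and they may act on each other. One would like to recover the entire causal graph, hidden part included.

For fully observed linear models, equal error variances identify the DAG (Peters and Bühlmann, 2014), and polynomial-time algorithms find it (Ghoshal and Honorio, 2018; Chen et al., 2019). Cai et al. (2023) do this by a pivoted Cholesky factorization, and they carry the approach over to latent variables. Their algorithm CDCF$^+$ inserts a latent node when a pivot is too large, and connects it through a sparsity-penalized fit. It succeeds on most of 22 small test graphs. They ask under what conditions it produces the true DAG. Behind this lies a question that concerns every method of this kind: *when is the true DAG the sparsest explanation of the observed covariance?*

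Existing covariance-based guarantees for latent structure rely on special local patterns, usually pure children (Silva et al., 2006; Dong et al., 2024, 2026; Ng et al., 2024). Anandkumar et al. (2013) use graph expansion instead, in models whose observed variables are leaves. Sparse plus low-rank methods recover the graph among the observed variables when there are few confounders (Frot et al., 2019; Yu and Honorio, 2026). Without such restrictions, Dong et al. (2026) and Asiaee et al. (2026) show that a minimal fit satisfies the same polynomial constraints as the truth, which does not yet determine the latent graph. Sturma and Drton (2025) identify weights for general latent structures when the graph is known. General results on the graph itself use non-Gaussian or heterogeneous noise (Adams et al., 2021; Dai et al., 2026).

**Contributions:** This paper studies dense random DAGs, in which every child of a latent node has many other parents.

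1. We prove that the whole model is identifiable when $\rho<(1-\alpha)^2$. Latent nodes may outnumber observed ones, and edges run in both directions between the two kinds. The competing models may have any structure and any number of latent nodes.
2. We show that this threshold is sharp. It is the point at which the number of edges reaches the number of distinct entries of the observed covariance.
3. We deduce that penalized likelihood is consistent below the threshold.

These are identifiability results. We do not give a polynomial-time algorithm, and we do not prove that CDCF$^+$ finds the sparsest fit.

**Organization.** Section 2 states the model and the recovery theorems. Section 3 explains how latent variables appear in the tangent space of the model. Section 4 concludes.

**Notations.** $A_{I,J}$ is the submatrix with rows $I$ and columns $J$, and $e_i$ is a unit vector. We write $u\odot v=uv^{\mathrm T}+vu^{\mathrm T}$, and $\langle\cdot\rangle$ for the complex linear span. For a family of vectors, $a_I$ stands for $(a_i)_{i\in I}$. The parents and children of $i$ are $\mathrm{pa}(i)$ and $\mathrm{ch}(i)$. Intervals are sets of integers. "W.h.p." means with probability tending to one as $p\to\infty$. The positive constants $c,C$ depend only on $\alpha,\rho$ and may change between lines.

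## 2 Recover Linear Causal Models via the Sparsest Factorization

### 2.1 Preliminaries and Assumptions

Let $G=(V,E)$ be a DAG whose nodes are split into an observed set $O$, with $|O|=q$, and a latent set $L$. Consider the linear structural equation model
$$X=BX+N,\qquad B_{ij}\ne0\ \text{ only if }\ j\to i .$$

**A1** The noise variables are centered and uncorrelated, with a common unknown variance $\tau>0$.

The observed covariance is then
$$\Sigma=\tau AA^{\mathrm T},\qquad A=R_{O,:},\qquad R=(I-B)^{-1}. \tag{1}$$

A *model* on $O$ is such a triple $(G,B,\tau)$ in which every latent node has a child. Childless latent nodes do not affect $\Sigma$. Two models are *equivalent* if they differ only by renaming latent variables and changing their signs. We write $\mathcal V(G)$ for the complex Zariski closure of the set of matrices (1) obtainable from $G$.

Fix $\alpha,\rho\in(0,1)$ and put $b=\lceil p^{0.95}\rceil$. The next three assumptions concern the true model only.

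**A2** $V=\{1,\dots,p\}$, and each edge $j\to i$ with $j<i$ is present independently with probability $\rho$.

**A3** The set $L\subseteq(b,p-b]$ is chosen independently of the edges, and
$$|L\cap[t,p]|\le\alpha(p-t+1)\quad\text{for all } t .$$

**A4** The edge weights are *generic*, that is, algebraically independent over $\mathbb Q$.

The learner knows neither $p$, nor $L$, nor the causal order. Assumption A4 holds almost surely if the weights have a joint density. Assumption A3 holds w.h.p. if each node of $(b,p-b]$ is hidden independently with probability $\alpha$. It also allows the latent nodes to form one large block near the beginning of the order.

**Remark 1.** Some condition at both ends of the order is necessary. A hidden last node leaves no trace. If the first two nodes are hidden and adjacent, their edge can be reversed after rescaling them. We have not optimized the exponent $0.95$.

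### 2.2 Algorithm

Let $\widetilde\Sigma$ be the sample covariance of $n$ independent observations of $X_O$, and let
$$\ell(\Sigma')=\operatorname{tr}(\Sigma'^{-1}\widetilde\Sigma)-\log\det(\Sigma'^{-1}\widetilde\Sigma)-q .$$
We select the graph $G'=(O\cup L',E')$ that minimizes
$$n\inf_{B',\tau'}\ell(\tau'A'A'^{\mathrm T})+|E'|\log n \tag{2}$$
among all graphs with at most $q(q+1)/2$ edges. Since $|L'|\le|E'|$, there are finitely many such graphs up to renaming. Like the objective of Cai et al. (2023), (2) fits a sparse equal-variance factorization on the observed block. It penalizes the number of edges where they use the $\ell_1$-norm.

### 2.3 Exact Recovery

The proofs of the following results are in Appendix A.

**Theorem 2.1 (Exact recovery below the threshold).** *Assume A1–A3 and $\rho<(1-\alpha)^2$. W.h.p., the following hold for all generic weights and all $\tau>0$.*

**(a)** *Every model on $O$ with observed covariance $\Sigma$ and at most $|E|$ edges is equivalent to $(G,B,\tau)$.*

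**(b)** *If $\Sigma\in\mathcal V(G')$ and $|E'|\le|E|$, then $G'=G$ up to renaming latent nodes.*

**Theorem 2.2 (Failure above the threshold).** *Assume A1, A2, $|L|\ge(\alpha-o(1))p$ and $\rho>(1-\alpha)^2$. W.h.p., for every choice of weights and every ordering of $O$, some model compatible with that ordering has observed covariance $\Sigma$, at most one latent node, and fewer edges than $G$. For the true ordering, this model can be given the true noise variance.*

For example, the threshold is $\rho=1/4$ when half of the nodes are hidden, and $\rho=1/100$ when nine tenths are hidden.

**Corollary 2.3 (Consistency).** *Fix a graph for which Theorem 2.1 holds, generic weights, and noise with finite fourth moments. Then the minimizer of (2) is $G$, up to renaming latent nodes, with probability tending to one as $n\to\infty$.*

Table 1 compares Theorem 2.1 with the closest results.

**Table 1:** Guarantees for linear models with latent variables and an unknown graph.

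| Work | Noise | Main structural condition | What is identified |
|---|---|---|---|
| Adams et al. (2021) | non-Gaussian or heterogeneous | bottleneck and non-redundancy | whole DAG |
| Dong et al. (2026) | Gaussian | pure children for each latent group | Markov class, within that family |
| Asiaee et al. (2026) | Gaussian, correlated | finite-to-one mixed graph | algebraic equivalence class |
| Yu and Honorio (2026) | variance condition | sparse graph, few confounders | DAG on observed nodes |
| Theorem 2.1 | equal variances | random DAG, $\rho<(1-\alpha)^2$ | whole DAG and weights |

## 3 Detecting Latent Variables in the Tangent Space

A competitor with no more edges than $G$ will turn out to have the same tangent space at $\Sigma$. The use of a shared tangent space to prove generic uniqueness is familiar from rigidity theory (Connelly, 2005) and tensor decomposition (Chiantini and Ottaviani, 2012). Drton et al. (2023) use Jacobian matroids to separate fully observed equal-variance models. Our task is to read the latent graph from this space.

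### 3.1 The Effects of Latent Variables

For $i\in V$, define the vectors
$$a_i=Ae_i,\qquad s_i=\sum_l R_{il}a_l .$$
Thus $a_i$ is the effect of $N_i$ on $X_O$, and $\tau s_i=\operatorname{Cov}(X_O,X_i)$. From $(I-B)R=R(I-B)=I$ we get
$$s_i=a_i+\sum_{l\in\mathrm{pa}(i)}B_{il}s_l\quad(i\in V),\qquad a_h=\sum_{i\in\mathrm{ch}(h)}B_{ih}a_i\quad(h\in L). \tag{3}$$

A *direction* is a pair $(M,d)$, where $M$ is a complex matrix with $M_{ij}\neq0$ only if $j\to i$, and $d\in\mathbb C^V$ is constant on $O$. It perturbs the weights by $M$ and the noise scales by $d$. The resulting change in $A$ is
$$\dot A=A(MR+\operatorname{diag}d),$$
with columns $\dot a_i$. The change in $AA^{\mathrm T}$ is
$$\Phi(M,d)=\sum_i\dot a_i\odot a_i=\sum_{j\to i}M_{ij}\,a_i\odot s_j+\sum_i d_i\,a_i\odot a_i. \tag{4}$$

For $h\in L$, let $E_h=e_he_h^{\mathrm T}$. The direction $(E_hB-BE_h,\,e_h)$ merely rescales $X_h$, and it has $\dot A=A(I-B)E_hR=0$. We call linear combinations of these directions *trivial*. By adding a trivial direction we can set $d_L$ to any value. Hence the image $\mathcal T$ of $\Phi$ is the image of the Jacobian of (1).

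It follows that every latent node contributes the rank-one matrix $a_h\odot a_h$ to $\mathcal T$. We will show that $\mathcal T$ has no other rank-one elements, up to scale.

### 3.2 Low-Rank Tangent Vectors

A direction is *supported on* $S\subseteq V$ if every nonzero $M_{ij}$ has $i\in S$ or $j\in S$, and $d$ vanishes outside $S\cap L$. The next two propositions hold w.h.p. under the assumptions of Theorem 2.1, for all generic weights.

**Proposition 1.** *Suppose $\Phi(M,d)=u\odot v$, where $u,v\in\mathbb C^O$ may be zero. After adding a trivial direction, $(M,d)$ is supported on at most $2p^{0.9}$ nodes.*

Let $\mathcal U_j=\langle a_{\mathrm{ch}(j)}\rangle$.

**Proposition 2.**

**(a)** *If $\Phi(M,d)=0$, then $(M,d)$ is trivial. In particular, $\Phi(M,d)$ determines $\dot A$.*

**(b)** *If $u\ne0$ and $u\odot u\in\mathcal T$, then $u$ is a multiple of $a_h$ for some $h\in L$.*

**(c)** *If $u\odot s_j\in\mathcal T$, then $u\in\mathcal U_j$.*

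**(d)** *Let $g\in L$, and let $v\neq0$ satisfy $a_g\odot v\in\mathcal T$. Suppose there are $m$ linearly independent vectors $u$ such that $u\odot v\in\mathcal T$ and $u\in\langle a_g,\dot a_g\rangle$, where $\dot a_g$ is determined by $u\odot v$. Then $m\le|\mathrm{ch}(g)|$, with equality only if $v$ is a multiple of $s_g$.*

Theorem 2.1 follows from Proposition 2 in three steps.

- **S1** By (b), the latent nodes of a competitor map injectively to $L$.
- **S2** By (c) and (d), no node of the competitor has more children than its counterpart. By (a), the two graphs have equally many edges, so all these bounds are equalities.
- **S3** The equality case gives the covariance of all variables, observed and latent. Removing sinks one at a time then gives the DAG.

## 4 Conclusion

For dense random linear causal models with equal error variances, counting parameters gives the exact threshold for recovery by sparsity. Below the threshold, the observed covariance determines the entire model, even when most variables are hidden. Three questions remain open: whether the model can be found in polynomial time, how many samples are needed as $p$ grows, and whether the same threshold holds up to Markov equivalence when the variances are unrestricted.

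## A Proofs

Let $\theta=\sqrt\rho<1-\alpha$, and let $p$ be large. We generate $G$ in two stages. First we draw a DAG $G^+$ with edge probability $\theta$. Then we delete each edge independently with probability $1-\theta$. Let $\mathrm{nb}(j)$ and $\mathrm{ch}^+(j)$ be the neighbors and the children of $j$ in $G^+$. Put
$$H=[1,\lceil p^{0.9}\rceil],\qquad Q=V\setminus H,\qquad Z=(p-b,p].$$
Both $H$ and $Z$ are observed.

We fix algebraically independent numbers for all pairs $j<i$ in advance and use them as the weights. Any two generic weightings of $G$ are related by a field automorphism of $\mathbb C$, so Propositions 1 and 2 carry over to all of them.

Two elementary facts are used repeatedly. First, the rank of a matrix of integer polynomials in the weights is largest at generic weights. Second, if a vector lies in a subspace of codimension $r$ defined over a field $\mathbb F$, then its transcendence degree over $\mathbb F$ is at most its length minus $r$.

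### A.1 Random Graph Lemmas

**Lemma A.1.** *W.h.p., for all $i\ne j$ and every interval $Y\not\ni i$ with $|Y|\ge\log^2p$, at least $c|Y|$ nodes of $Y$ are adjacent to $i$ in $G$ and lie outside $\mathrm{nb}(j)\cup\{j\}$.*

*Proof.* The nodes of $Y\setminus\{j\}$ qualify independently, each with probability $\rho(1-\theta)$. Apply Chernoff's inequality and a union bound. ∎

**Lemma A.2.** *W.h.p., the following holds for every $j$ and every $S\subseteq V\setminus\{j\}$ with $|S|\le p^{0.93}$. The latent nodes of $I=\mathrm{nb}(j)\cup S$ can be assigned distinct observed children outside $I\cup\{j\}$. Moreover, any family that contains one of $a_i,s_i$ for each $i\in I$ is linearly independent.*

*Proof.* Let $\gamma=(1-\alpha-\theta)/2$, and let $Z_0$ be the last $\lfloor\gamma b\rfloor$ nodes. Call a set $I_0$ *thin* if
$$|I_0\cap[t,p]|\le\theta(p-t+1)+p^{0.6}\quad\text{for all }t.$$
A set whose elements are included independently with probabilities at most $\theta$ is thin, except with probability $p^{-\omega(1)}$.

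Fix a thin $I_0$, and suppose that edges are present independently with probability at least $p^{-0.93}$. Go through $L\cap I_0$ from last to first, and give each node $h$ an unused child in $O\setminus(I_0\cup Z_0\cup\{j\})$. By A3, the number of candidates after $h$ is at least
$$(1-\alpha-\theta)(p-h+1)-p^{0.6}-\gamma b-1\ge\gamma b/2 .$$
The edges out of $h$ have not been examined before. So this greedy matching fails with probability $p^{-\omega(1)}$.

Apply this to $I_0=\mathrm{nb}(j)$ for each $j$, using edges not incident to $j$. Given $S$, at most $2|S|$ latent nodes of $I$ are unmatched or matched into $S$. By Lemma A.1, each has at least $c|Z_0|>3|S|$ children in $Z_0$ outside $\mathrm{nb}(j)\cup\{j\}$. So they can be rematched there, avoiding $S$.

Finally, put weight one on the matching and zero elsewhere. Then $a_i=s_i$ for $i\in I$, and these are distinct unit vectors. This gives independence at generic weights. ∎

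For $i\in Q$, the vectors $a_i$ and $\dot a_i$ vanish on $H$. They depend only on the induced weighted graph $G[Q]$ and on $(M_{Q,Q},d_Q)$. So $\Phi_Q=\sum_{i\in Q}\dot a_i\odot a_i$ is the map (4) for the model on $Q$.

The next lemma explains the threshold. It compares the random graph with a clique on about $\theta p<q$ random nodes. The comparison is a case of the supermodular ordering of associated variables (Christofides and Vaggelatou, 2004), and we include its short proof.

**Lemma A.3.** *W.h.p., the kernel of $\Phi_Q$ on the directions of $G[Q]$ has dimension at most $p^{1.08}$.*

*Proof.* Write the edge set of $G[Q]$ as $E_0\cup E_1$, where $E_0,E_1$ are independent random sets with edge probabilities $p^{-0.93}$ and $\pi\le\rho$. Define
$$z_x=e_x\quad(x\in O\cap Q),\qquad z_h=\sum_{x\in O:\ (h\to x)\in E_0}B_{xh}e_x\quad(h\in L).$$
For a set $F$ of pairs, let $f(F)$ be the rank of $\{z_i\odot z_j:\{i,j\}\in F\}$.

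Multiply the weights on latent-to-observed edges of $E_0$ by $\varepsilon$, and set all other weights to zero. Then $a_h=s_h=\varepsilon z_h$, $a_x=z_x$ and $s_x=z_x+O(\varepsilon^2)$. Rescaling and letting $\varepsilon\to0$ gives $\operatorname{rank}\Phi_Q\ge f(E_1)$ at generic weights. Hence
$$\dim\ker\Phi_Q\le p+|E_0|+|E_1|-f(E_1). \tag{5}$$

Condition on $E_0$. Let $I\subseteq Q$ contain each node independently with probability $\sqrt\pi$, and let $K_I$ be the set of pairs within $I$. We claim that $\mathbb Ef(E_1)\ge\mathbb Ef(K_I)$.

Let $Y_e$ indicate that $e\in K_I$. Replace the $Y_e$, one at a time, by independent Bernoulli$(\pi)$ variables $Y'_e$. At the step for $e$, write $f=f_0+Y_e g$, where $g$ is the gain in rank from adding $e$ to the other pairs present. Rank is submodular, so for fixed $Y'$ the gain $g$ is a decreasing function of $I$, while $Y_e$ is increasing. By Harris's inequality (Harris, 1960), an increasing and a decreasing function of independent bits have nonpositive covariance. Thus
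$$\mathbb E(Y_eg)\le\pi\,\mathbb Eg=\mathbb E(Y'_eg),$$
and the claim follows.

Except with probability $p^{-\omega(1)}$ over $(E_0,I)$, the greedy procedure of Lemma A.2 matches $L\cap I$ into $O\setminus I$ along $E_0$. In that case $z_I$ is independent, and $f(K_I)=|K_I|$. Since $\mathbb E|K_I|=\mathbb E|E_1|$, we obtain $\mathbb E(|E_1|-f(E_1))=o(1)$. The right side of (5) therefore has mean at most $p^{1.07}$, and Markov's inequality applies. ∎

The next lemma is an adaptive form of the usual counting of zero patterns (Heintz, 1983; Rónyai et al., 2001). It uses Bézout's inequality (Heintz, 1983). If a polynomial of degree $D$ does not vanish identically on an irreducible affine variety $\mathcal X$, then the components of its zero set in $\mathcal X$ have dimension $\dim\mathcal X-1$ and total degree at most $D\deg\mathcal X$.

**Lemma A.4.** *Let $\xi_1,\dots,\xi_m$ be independent Bernoulli$(1-\theta)$ variables, with $m\le p^2$. Let $\chi_t:\mathbb C^\nu\to\{0,1\}$ be a function determined by $\xi_1,\dots,\xi_{t-1}$. Suppose $\chi_t(\eta)$ depends only on the ranks of two matrices with at most $p$ rows, whose entries are polynomials of degree at most two in $\eta$. Then, with probability at least $1-e^{-\nu}$,*
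$$\sum_t\xi_t\chi_t(\eta)\ge c_0\sum_t\chi_t(\eta)-C\nu\log p\qquad\text{for all }\eta\in\mathbb C^\nu ,$$
*where $c_0=-\log\mathbb Ee^{-\xi_1}\in(0,1)$.*

*Proof.* Let $w_t(\eta)=\exp((c_0-\xi_t)\chi_t(\eta))\le e$, and let $D=4p$. We show by induction on $m$ that every irreducible variety $\mathcal X$ of dimension $r$ satisfies
$$\mathbb E\sup_{\eta\in\mathcal X}\prod_{t\le m}w_t(\eta)\le(1+eDm)^r\deg\mathcal X. \tag{6}$$
The case $m=0$ is clear.

For each of the two matrices defining $\chi_1$, take a largest minor that does not vanish identically on $\mathcal X$. Their product $f$ has degree at most $D$. On $\mathcal X\setminus\{f=0\}$, the factor $w_1$ does not depend on $\eta$ and has mean one.

Bound the supremum over $\mathcal X$ by the sum of the suprema over this set and over the components of $\mathcal X\cap\{f=0\}$. Condition on $\xi_1$ and apply the induction hypothesis. With $y=1+eD(m-1)$, the result is at most
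$$(y^r+eDy^{r-1})\deg\mathcal X\le(y+eD)^r\deg\mathcal X,$$
where the term $eDy^{r-1}$ is absent if $r=0$. This proves (6). Now take $\mathcal X=\mathbb C^\nu$, apply Markov's inequality, and take logarithms. ∎

### A.2 Proof of Proposition 1

We work on the events of Lemmas A.1–A.3. The further events used below are uniform over all directions. Let $\Phi=\Phi(M,d)=u\odot v$, and put $K=\lceil p^{0.2}\rceil$.

**Step 1: constraints from the first nodes.** The matrix $A_{H,H}$ is invertible. So there is a projection $P$ along $\langle a_H\rangle$ onto the vectors that vanish on $H$. By (4),
$$\Phi_Q=P\Phi P^{\mathrm T}=Pu\odot Pv.$$

Let $\mathbb F$ be the field generated by the weights of $G[Q]$. Choose over $\mathbb F$ a generalized inverse of $\Phi_Q$ and a basis of its kernel. Then $(M_{Q,Q},d_Q)$ is determined by $Pu$, $Pv$ and its kernel coordinates. Collect these in a point $\eta\in\mathbb C^\nu$, where $\nu=2p+\lceil p^{1.08}\rceil$. For $i\in Q$ we have $\dot a_i=\dot a_i(\eta)$. These polynomial maps have degree at most two, have coefficients in $\mathbb F$, and depend only on $G[Q]$.

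Fix $y\in H$. Let $I_y=\mathrm{ch}(y)\cap Q$ and $\psi_y=\sum_{i\in I_y}B_{iy}e_i$. The vector $(I-B)e_y+\psi_y$ is supported on $H$, so it equals $A^{\mathrm T}w$ for some $w$ supported on $H$. The vector $\dot A^{\mathrm T}w$ is also supported on $H$, so $PA\dot A^{\mathrm T}w=0$. Therefore
$$P\Phi w=P\dot A(I-B)e_y+\dot A\psi_y .$$
Since $\dot A(I-B)e_y\in\langle a_y,a_{\mathrm{ch}(y)}\rangle$, we obtain
$$\sum_{i\in I_y}B_{iy}\dot a_i\in\langle a_{I_y},Pu,Pv\rangle. \tag{7}$$

Let $r_y$ be the rank of $\dot a_{I_y}$ modulo the space on the right. Then (7) confines $(B_{iy})_{i\in I_y}$ to a subspace of codimension $r_y$ defined over $\mathbb F(\eta)$. These weights, over all $y\in H$, are algebraically independent over $\mathbb F$. Since $\eta$ has $\nu$ coordinates,
$$\sum_{y\in H}r_y\le\nu. \tag{8}$$

**Step 2: there is no $J\subseteq Q$ of size $K$ with $(a_J,\dot a_J)$ linearly independent.** Fix $J$. Condition on $G^+$, on $G[Q]$, and on the edges of $G$ from $H$ to $J$. Reveal one at a time whether each edge of $G^+$ from $H$ to $Q\setminus J$ is deleted.

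For each $y\in H$, keep a set $I$ that starts as $(\mathrm{ch}^+(y)\cap Q)\cup J$ and loses $i$ when $y\to i$ is deleted. Let $J_y=J\cap\mathrm{ch}(y)$. Let $\varphi_y$ be the rank of $\dot a_{J_y}(\eta)$ modulo $\langle a_I\rangle$, and let $\varphi^0_y$ be its initial value. At the step $t$ for $y\to i$, set $\chi_t(\eta)=1$ if removing $i$ would increase $\varphi_y$, and zero otherwise. Lemma A.4 applies. Since $p^Ke^{-\nu}\to0$, its conclusion holds w.h.p. for all $J$.

Suppose that $(a_J,\dot a_J)$ is independent at our point $\eta$. We claim that at least $|J_y|-\varphi_y^0$ of the steps for $y$ have $\chi_t=1$. The space $\langle\dot a_{J_y}\rangle\cap\langle a_I\rangle$ initially has this dimension. By Lemma A.2, its vectors have unique coordinates in terms of $a_I$. Moreover, $\chi_t=1$ exactly when some vector in the current space has a nonzero $i$th coordinate.

Take a vector in the initial space whose coordinates vanish at all steps with $\chi_t=1$. By induction it stays in the space at every step, and all its coordinates outside $J$ vanish. So it lies in $\langle\dot a_{J_y}\rangle\cap\langle a_J\rangle=0$. This proves the claim.

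Each step with $\xi_t\chi_t=1$ increases some $\varphi_y$ by one. At the end $I=I_y\cup J$, so $\varphi_y\le r_y+2$. Lemma A.4 and (8) now give
$$c_0\sum_{y\in H}|J_y|-C\nu\log p\le\sum_{y\in H}\varphi_y\le\nu+2|H| .$$
But Lemma A.1 gives $\sum_y|J_y|\ge c|H|K\ge cp^{1.1}$, a contradiction.

**Step 3: $AM_{:,Q}$ has low rank.** Take a maximal $J\subseteq Q$ with $(a_J,\dot a_J)$ independent. By Step 2, its span $\mathcal W$ has dimension less than $2K$. By Lemma A.2, fewer than $2K$ of the $a_i$ lie in $\mathcal W$. For every other $i\in Q$, maximality gives $\dot a_i\in\langle a_i\rangle+\mathcal W$. So there are scalars $\delta_i$ such that the columns
$$\dot a_i-\delta_ia_i=AMRe_i+(d_i-\delta_i)a_i\qquad(i\in Q)$$
have rank at most $4K$.

Add a trivial direction so that $d_h=\delta_h$ for $h\in L$. The submatrix with rows and columns in $O\cap Q$ is triangular with diagonal entries $d_x-\delta_x$, so at most $4K$ of these are nonzero. As $R_{Q,Q}$ is invertible,
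$$\operatorname{rank}(AM_{:,Q})=\operatorname{rank}\big((AMR)_{:,Q}\big)\le8K. \tag{9}$$

**Step 4: few nodes meet the support of $M$.** By (9), $AM_{:,Q}=F_1F_2$, where $F_1,F_2$ have at most $16Kp$ entries in total. We apply Lemma A.4 with these entries as the variables.

Condition on $G^+$ only, and reveal the deletions within $Q$ in decreasing order of the tail of the edge. When $j\to i$ is reached, all $a_l$ with $l>j$ are known. If $a_{\mathrm{ch}^+(j)}$ is independent, choose a linear functional that equals one on $a_i$ and zero on the other members. Let $\chi_t$ indicate that this functional is nonzero on column $j$ of $F_1F_2$. If the family is dependent, let $\chi_t=0$.

By Lemma A.2, the family is always independent. So at our point, $\chi_t=1$ exactly when $M_{ij}\ne0$, and no such edge was deleted. Lemma A.4 then shows that $M_{Q,Q}$ has at most $CKp\log p$ nonzero entries.

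Hence at most $Cp^{0.7}\log p$ of its columns have more than $\sqrt p$ nonzero entries. Any $8K+1$ of the remaining columns occupy at most $p^{0.93}$ rows. So $A$ is injective on their span by Lemma A.2, and they are dependent by (9). The remaining columns therefore span a space of dimension at most $8K$, and together they occupy at most $8K\sqrt p$ rows. Thus $O(p^{0.7}\log p)$ nodes meet all nonzero entries of $M_{Q,Q}$.

**Step 5: $d$ has small support.** Let $Y=\sum_{i\in Q}d_ia_ia_i^{\mathrm T}$. Since $\Phi_Q$ has rank at most two, (9) gives $\operatorname{rank}Y\le16K+2$. With $Q'=Q\setminus Z$, we have
$$(I-B)_{Z,Z}\,Y_{Z,Z}\,(I-B)_{Z,Z}^{\mathrm T}=\operatorname{diag}(d_Z)+B_{Z,Q'}\Psi B_{Z,Q'}^{\mathrm T},\qquad \Psi=R_{Q',Q'}\operatorname{diag}(d_{Q'})R_{Q',Q'}^{\mathrm T}.$$
Split $Z$ into two intervals $Z_1,Z_2$ of length at least $b/3$, and let $\Theta_t=B_{Z_t,Q'}$. Then $\operatorname{rank}(\Theta_1\Psi\Theta_2^{\mathrm T})\le16K+2$.

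Let $\Psi'$ be any matrix with rows indexed by $Q'$, whose entries lie in the field generated by $d$ and the weights outside $\Theta_t$. We claim that
$$\operatorname{rank}(\Theta_t\Psi')\ge cp^{-0.05}\operatorname{rank}\Psi'-1. \tag{10}$$
Let $I$ index a row basis of $\Psi'$. Let $Z'$ index a row basis of $\Theta_t\Psi'$, and put $r=|Z'|$. For $z\in Z_t\setminus Z'$, row $z$ of $\Theta_t\Psi'$ lies in the span of the rows $Z'$. This confines the weights in row $z$ of $\Theta_t$ to a subspace of codimension at least $|\mathrm{pa}(z)\cap I|-r$. The subspace is defined by $\Psi'$ and the rows $Z'$ of $\Theta_t$. As $d$ has $p$ coordinates, these codimensions sum to at most $p$. By Lemma A.1,
$$c|Z_t||I|-r|I|-r|Z_t|\le p .$$
Since $|I|+|Z_t|\le p$, (10) follows.

Apply (10) first to $\Psi$ with $t=1$, and then to $(\Theta_1\Psi)^{\mathrm T}$ with $t=2$. We get $\operatorname{rank}\Psi=O(p^{0.3})$, so $d_{Q'}$ has $O(p^{0.3})$ nonzero entries. The set $Q'$ contains $L$ and at least $b-|H|$ observed nodes. Since $d$ is constant on $O$, it vanishes there.

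The union of $H$, the nodes from Step 4 and the support of $d$ is the required set. ∎

### A.3 Proof of Proposition 2

Call $S\subseteq V$ *admissible* if $|S|\le p^{0.91}$ and there is $k\ge0$ such that
$$[1,k]\subseteq S,\qquad |S\cap(k,i]|\le(i-k)/\log^3p\quad\text{for all }i>k .$$
Every set $S_0$ with $|S_0|\le5p^{0.9}$ lies in an admissible set. Indeed, choose $k$ to maximize $|S_0\cap[1,k]|-k/\log^3p$. Then $k\le|S_0|\log^3p$, and $S_0\cup[1,k]$ is admissible.

For an admissible $S$, put
$$S^*=S\setminus[1,k],\qquad \mathcal B=(s_S,a_{S^*}),\qquad \mathcal S=\langle\mathcal B\rangle .$$
The nodes of $[1,k]$ are observed. Let $\mathcal S_0=\langle a_{[1,k]}\rangle=\langle s_{[1,k]}\rangle$. It follows that $\mathcal S$ contains $a_i$ and $s_i$ for every $i\in S$.

**Lemma A.5.** *On the events of Lemmas A.1 and A.2, the following families are linearly independent:*

1. *$\mathcal B$ together with $a_{\mathrm{ch}(j)\setminus S}$, for $j\in O$;*
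2. *$\mathcal B\setminus\{a_j\}$ together with $a_{\mathrm{ch}(j)\setminus S}$, for $j\in L\cap S$;*
3. *$\mathcal B\setminus\{a_j\}$ together with $s_{\mathrm{pa}(j)\setminus S}$, for $j\in S^*$.*

*Proof.* Call a node *listed* if it indexes a vector of the family. Give each listed latent node other than $j$ its child from Lemma A.2. In case 3 with $j$ latent, give $j$ a child in $Z\setminus S$, which exists by Lemma A.1. These children are distinct, unlisted, and later than $b$.

Next give each $i\in S^*$ its own unlisted parent in $(k,b]$, except for $i=j$ in case 3. We do this in increasing order of $i$. Let $Y=(k,\min(i-1,b)]$. By admissibility,
$$|Y|\ge\log^2p\qquad\text{and}\qquad |S\cap(k,i]|=o(|Y|).$$
By Lemma A.1, $i$ has at least $c|Y|$ parents in $Y$, and for $i\neq j$ we may take them outside $\mathrm{nb}(j)$. At most $2|S\cap(k,i]|$ of them lie in $S$ or are already used. The others are unlisted.

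Put weight one on the chosen edges and zero elsewhere. The chosen edges form disjoint paths, each containing one listed node. So vectors of different listed nodes are nonzero and have disjoint supports. A node listed twice has $a_i=e_x$ and $s_i=e_y+2e_x$. Here $y$ is its chosen parent, and $x$ is its chosen child, or $i$ itself if $i$ is observed. The family is thus independent at these weights, and hence at generic weights. ∎

In particular, $\mathcal B$ is a basis of $\mathcal S$. The products $z\odot z'$ of its members form a basis of the space $\mathcal S\odot\mathcal S$ that they span.

**A normal form.** Let $(M,d)$ be supported on an admissible $S$. Put
$$u_j=\sum_{i\notin S}M_{ij}a_i\quad(j\in S),\qquad w_i=\sum_{j\notin S}M_{ij}s_j\quad(i\in S^*).$$
By (4),
$$\Phi(M,d)\equiv\sum_{j\in S}s_j\odot u_j+\sum_{i\in S^*}a_i\odot w_i\pmod{\mathcal S\odot\mathcal S}. \tag{11}$$

Suppose $\Phi(M,d)=u\odot v$. Passing to $\mathbb C^O/\mathcal S$ shows that $u\in\mathcal S$ or $v\in\mathcal S$. If $v=\sum_{j\in S}\beta_js_j+\sum_{i\in S^*}\lambda_ia_i$, then comparing both sides of (11) in $\mathcal S\otimes(\mathbb C^O/\mathcal S)$ gives
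$$u_j\equiv\beta_ju,\qquad w_i\equiv\lambda_iu\pmod{\mathcal S}. \tag{12}$$

Now suppose that $\Phi(M,d)\in\mathcal S\odot\mathcal S$. By (11), all $u_j$ and $w_i$ lie in $\mathcal S$.

- For observed $j\in S$, Lemma A.5(1) gives $M_{ij}=0$ for all $i\notin S$.
- For latent $j\in S$, Lemma A.5(2) allows at most one relation among $a_{\mathrm{ch}(j)\setminus S}$ modulo $\mathcal S$, and (3) supplies it. So $(M_{ij})_{i\notin S}$ is a multiple of $(B_{ij})_{i\notin S}$. We make it zero by adding a trivial direction supported on $S$.
- Likewise, Lemma A.5(3) and (3) give scalars $\mu_i$ with $M_{ij}=\mu_iB_{ij}$ for $i\in S^*$ and $j\notin S$.

With $m_{ij}=M_{ij}-\mu_iB_{ij}$, we arrive at
$$\Phi(M,d)=\Phi_0+\sum_{\substack{i\in S^*,\,j\in S\\ j\to i}}m_{ij}\,a_i\odot s_j+\sum_{i\in S^*}\mu_i\,a_i\odot(s_i-a_i)+\sum_{h\in S\cap L}d_h\,a_h\odot a_h. \tag{13}$$
Here $\Phi_0=\sum_{i,j\le k}M_{ij}a_i\odot s_j$ lies in $\mathcal S_0\odot\mathcal S_0$. Its matrix in the basis $a_1,\dots,a_k$ is $T+T^{\mathrm T}$, where $T$ is the leading $k\times k$ block of $MR$. Note that $T$ is strictly lower triangular.

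In each part below, Proposition 1 lets us take the relevant directions to be supported on an admissible set.

**Part (a).** If (13) vanishes, then so do all $\mu_i$, $m_{ij}$, $d_h$ and $T$. Hence $(M,d)=0$ after the addition of trivial directions.

**Part (b).** Here $u\in\mathcal S$. Write
$$u=u_0+\sum_{i\in S^*}(\lambda_ia_i+\beta_is_i),\qquad u_0\in\mathcal S_0, \tag{14}$$
and compare $u\odot u$ with (13). No product $s_i\odot s_i$ with $i\in S^*$ occurs in (13), so all $\beta_i=0$. Next, $u_0\odot u_0=\Phi_0$ has zero diagonal in the basis $a_{[1,k]}$, so $u_0=0$. No product $a_i\odot a_{i'}$ with distinct $i,i'\in S^*$ occurs, so $u=\lambda_ia_i$ for a single $i$. The coefficient of $a_i\odot s_i$ gives $\mu_i=0$. Thus $d_i=\lambda_i^2\ne0$, and $i$ is latent.

**Part (c).** Take $S\ni j$. By (12), $u\equiv u_j\pmod{\mathcal S}$. Since $u_j\in\mathcal U_j$, we may subtract it and assume that $u$ has the form (14). Compare $u\odot s_j$ with (13). Again all $\beta_i=0$. If $\lambda_i\neq0$, then either $j\to i$, or $i=j$ and $d_j=\mu_j=\lambda_j\ne0$. In the second case $j$ is latent, and $a_j\in\mathcal U_j$ by (3). So it remains to show that $u_0\in\mathcal U_j$.

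If $j>k$, then $u_0=0$, because no product $s_l\odot s_j$ occurs in (13). If $j\le k$, write $u_0=\sum_{i\le k}\zeta_ia_i$ and $r=(R_{jl})_{l\le k}$. Then
$$\zeta r^{\mathrm T}+r\zeta^{\mathrm T}=T+T^{\mathrm T}.$$
The diagonal gives $\zeta_lR_{jl}=0$. By genericity, $\zeta$ therefore vanishes at $j$ and at its ancestors. For $l<j$, entry $(j,l)$ gives $\zeta_l=T_{jl}$, which vanishes unless $l$ is an ancestor of $j$. Hence $\zeta_l=0$ for all $l\le j$.

It follows that $T=\zeta r^{\mathrm T}$, so the leading block of $M$ is $\zeta e_j^{\mathrm T}$. Thus $\zeta$ is supported on $\mathrm{ch}(j)$.

**Part (d).** Let $\mathcal U$ be the span of the $m$ vectors. For a given set $S_0$, consider those $u\in\mathcal U$ for which $u\odot v$ comes from a direction supported on $S_0$. They form a subspace. By Proposition 1, finitely many such subspaces with $|S_0|\le2p^{0.9}$ cover $\mathcal U$, so one of them equals $\mathcal U$. Choose an admissible $S$ containing this $S_0$, the node $g$, and a supporting set for $a_g\odot v$. We have
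$$\dim\mathcal S\le2p^{0.91},\qquad|\mathrm{ch}(g)|\ge cp^{0.95}.$$

If $\mathcal U\subseteq\mathcal S$, then $m<|\mathrm{ch}(g)|$ and we are done. Otherwise $v\in\mathcal S$. Comparing $a_g\odot v$ with (13) gives
$$v=\lambda a_g+\sum_{l\in S,\ l\le g}\beta_ls_l .$$
For $u\in\mathcal U$, the direction representing $u\odot v$ satisfies (12). Since $R_{lg}=0$ for $l<g$,
$$\dot a_g=d_ga_g+\sum_lR_{lg}AMe_l\equiv\sum_{l\in S}R_{lg}u_l\equiv\beta_gu\pmod{\mathcal S}.$$
If $\beta_g=0$, the hypothesis $u\in\langle a_g,\dot a_g\rangle$ would give $\mathcal U\subseteq\mathcal S$. So $\beta_g\ne0$, and $\mathcal U\subseteq\mathcal U_g+\mathcal S$ by (12).

If also $\mathcal U\subseteq\mathcal W+\mathcal S$ for some subspace $\mathcal W$, then
$$m\le\dim(\mathcal U_g\cap\mathcal W)+2\dim\mathcal S. \tag{15}$$

Suppose $\lambda\neq0$. By (12) we may take $\mathcal W=\langle s_{\mathrm{pa}(g)}\rangle$. This space meets $\mathcal U_g$ only in zero, by Lemma A.2.

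Suppose $\beta_l\ne0$ for some $l\ne g$. Then we may take $\mathcal W=\mathcal U_l$. By Lemma A.1, $g$ has at least $\lfloor p^{0.93}\rfloor$ children outside $\mathrm{nb}(l)\cup\{l\}$. By Lemma A.2, that many of their vectors $a_i$ are independent modulo $\mathcal U_l$. So $\dim(\mathcal U_g\cap\mathcal U_l)\le|\mathrm{ch}(g)|-\lfloor p^{0.93}\rfloor$.

In both cases (15) gives $m<|\mathrm{ch}(g)|$. In the only remaining case $v=\beta_gs_g$, and part (c) gives $m\le|\mathrm{ch}(g)|$. ∎

### A.4 Proof of Theorem 2.1

Multiplying $\Sigma$ by a positive number, we may assume that $\tau$ is transcendental over the field generated by the weights.

The Jacobian of (1) sends $(\delta B,\delta\tau)$ to $\tau\Phi(\delta B,\frac{\delta\tau}{2\tau}\mathbf 1)$. A trivial direction with constant $d$ is zero, so the Jacobian is injective by Proposition 2(a). At a generic point, the rank of the Jacobian equals the transcendence degree of the image. Thus $\mathbb Q(\Sigma)$ has transcendence degree $|E|+1$, and $B,\tau$ lie in its algebraic closure $\mathbb K$.

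Let $\Sigma\in\mathcal V(G')$ with $|E'|\le|E|$. We begin with the dimension comparison used by Dong et al. (2026) and Asiaee et al. (2026). The variety $\mathcal V(G')$ is irreducible, defined over $\mathbb Q$, and of dimension at most $|E'|+1$. So $|E'|=|E|$, and $\Sigma$ is a generic point of $\mathcal V(G')$. In particular, $\Sigma$ is attained by some complex parameters on $G'$.

Let $(B',\tau')$ be any such parameters, and mark the objects of this model with primes. It suffices to prove that this model is equivalent to the true one.

The $|E|+1$ parameters $(B',\tau')$ form a transcendence basis of $\mathbb K$. So the partial derivatives $\partial_{ij}=\partial/\partial B'_{ij}$ extend to linearly independent derivations of $\mathbb K$. A derivation $D$ of $\mathbb K$ is determined by $D\Sigma$. In the true model,
$$D\Sigma=\tau\,\Phi\big(DB,\tfrac{D\tau}{2\tau}\mathbf 1\big)\in\mathcal T,\qquad\text{and this direction has}\quad\dot a_i=Da_i+\tfrac{D\tau}{2\tau}a_i. \tag{16}$$
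In the competing model, each edge $j\to i$ gives
$$\partial_{ij}\Sigma=\tau'a'_i\odot s'_j,\qquad\partial_{ij}a'_j=a'_i. \tag{17}$$
In particular, $a'_{\mathrm{ch}'(j)}$ is linearly independent for each $j$, and $s'_j\neq0$ whenever $j$ has a child.

**S1: the latent nodes.** For $j\in L'$, let
$$D_j=\sum_{i\in\mathrm{ch}'(j)}B'_{ij}\partial_{ij}-\sum_{l\in\mathrm{pa}'(j)}B'_{jl}\partial_{jl}.$$
By (3) and (17), $D_j\Sigma=\tau'a'_j\odot a'_j$.

The $D_j$ are linearly independent. Indeed, in a nontrivial combination, take the last $j$ in a causal order of $G'$ with a nonzero coefficient. An edge out of $j$ then has a nonzero coefficient.

So the matrices $a'_j\odot a'_j$ are independent elements of $\mathcal T$. By Proposition 2(b), there is an injection $g:L'\to L$ such that $a'_j$ is a nonzero multiple of $a_{g(j)}$.

**S2: the out-degrees.** For $x\in O$ we have $\tau's'_x=\Sigma e_x=\tau s_x$. By (17) and Proposition 2(c), $|\mathrm{ch}'(x)|\le|\mathrm{ch}(x)|$.

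For $j\in L'$, let $g=g(j)$ and $v=s'_j$. By (3) and (17), $a_g\odot v\in\mathcal T$. For $i\in\mathrm{ch}'(j)$ we have $a'_i\odot v\in\mathcal T$, and (16) and (17) give
$$a'_i=\partial_{ij}a'_j\in\langle a_g,\partial_{ij}a_g\rangle=\langle a_g,\dot a_g\rangle .$$
By Proposition 2(d), $|\mathrm{ch}'(j)|\le|\mathrm{ch}(g)|$.

Sum these inequalities. We know that $|E'|=|E|$ and that every node of $L$ has a child. So $g$ is a bijection and every inequality is an equality. Identify $L'$ with $L$ through $g$, and let
$$\Gamma=\tau RR^{\mathrm T},\qquad\Gamma'=\tau'R'R'^{\mathrm T}$$
be the full covariance matrices. The equality case of Proposition 2(d) gives nonzero $\kappa_h\in\mathbb K$ with
$$\Gamma'_{O,h}=\kappa_h\Gamma_{O,h}\qquad(h\in L). \tag{18}$$

**S3: the full covariance and the graph.** Fix $j,h\in L$, possibly equal. The node $j$ has at least three children in $G'$, so one of them, say $i$, has $u=a'_i\notin\langle s_j,s_h\rangle$. Let $D=\partial_{ij}$. By (17) and (18), $D\Sigma=\tau\kappa_j\,u\odot s_j$.

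By Proposition 2(c), $u=A\zeta$ with $\zeta$ supported on $\mathrm{ch}(j)$. Injectivity of the Jacobian then gives $DB=\kappa_j\zeta e_j^{\mathrm T}$ and $D\tau=0$. Therefore
$$D\Gamma=\kappa_j(R\zeta)\odot(\Gamma e_j),\qquad D\Gamma'=(R'e_i)\odot(\Gamma'e_j).$$
Apply $D$ to (18) and reduce modulo $\langle s_j,s_h\rangle$. We get $\Gamma'_{jh}u\equiv\kappa_j\kappa_h\Gamma_{jh}u$. Hence $\Gamma'=\Delta\Gamma\Delta$, where $\Delta=\operatorname{diag}(\kappa)$ and $\kappa_x=1$ for $x\in O$.

Put $B''=\Delta^{-1}B'\Delta$ and $\omega_i=\tau'/\kappa_i^2$. The support of $B''$ is exactly $E'$, and
$$\Gamma^{-1}=\tau^{-1}(I-B)^{\mathrm T}(I-B)=(I-B'')^{\mathrm T}\operatorname{diag}(\omega)^{-1}(I-B'').$$
The two graphs have the same out-degrees, so they have a common sink $i$. Row $i$ of this identity reads
$$\tau^{-1}(I-B)_{i,:}=\omega_i^{-1}(I-B'')_{i,:}.$$
So $\omega_i=\tau$ and $B''_{i,:}=B_{i,:}$. After $i$ is removed, the remaining graphs still have the same out-degrees and the same covariance. By induction, $B''=B$ and $\omega_i=\tau$ for all $i$.

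We conclude that $G'=G$, $\tau'=\tau$, $\kappa_h=\pm1$ and $B'=\Delta B\Delta^{-1}$. This proves both parts. ∎

### A.5 Proofs of Theorem 2.2 and Corollary 2.3

**Proof of Theorem 2.2.** We use the rank-one Cholesky update of Cai et al. (2023, Proposition 1). In the given ordering, write $\Sigma=\Lambda\operatorname{diag}(\pi_1,\dots,\pi_q)\Lambda^{\mathrm T}$ with $\Lambda$ unit lower triangular. Take $0<\tau'\le\min_i\pi_i$. In the true ordering, each $\pi_i$ is a residual variance that includes a fresh noise term, so $\tau'=\tau$ is allowed.

There is a real vector $w$ such that
$$1+w_1^2+\dots+w_i^2=\prod_{l\le i}(\pi_l/\tau')\qquad(1\le i\le q).$$
Then $\tau'(I+ww^{\mathrm T})$ has the same leading principal minors as $\Sigma$. So it equals $\Lambda_1\operatorname{diag}(\pi)\Lambda_1^{\mathrm T}$ with $\Lambda_1$ unit lower triangular.

Take one latent source with outgoing weights $w$, omitted if $w=0$, and let $I-B'_{O,O}=\Lambda_1\Lambda^{-1}$. This model has observed covariance $\Sigma$. Its number of edges is at most
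$$q(q+1)/2\le\big((1-\alpha)^2+o(1)\big)p^2/2 ,$$
whereas $|E|=(\rho+o(1))p^2/2$ w.h.p. ∎

**Proof of Corollary 2.3.** The construction above and Theorem 2.1 show that $|E|\le q(q+1)/2$, so $G$ is among the candidates. Since $\widetilde\Sigma-\Sigma=O_P(n^{-1/2})$, we have $n\ell(\Sigma)=O_P(1)$. So the score of $G$ is $|E|\log n+O_P(1)$.

As $\ell\ge0$, every graph with more edges has score at least $(|E|+1)\log n$. For every other graph $G'\ne G$, Theorem 2.1(b) places $\Sigma$ outside the closed set $\mathcal V(G')$. A small value of $\ell(\Sigma')$ forces $\Sigma'$ to be close to $\widetilde\Sigma$. So with probability tending to one, the score of $G'$ is at least a positive constant times $n$. There are finitely many candidates, and the conclusion follows. ∎
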